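# Solving the Parametric Intersection Problem for a Polymatroid with Subquadratically Many Oracle Calls on Average

Claude

*Autonomous unpublished manuscript*

**Summary.** Given a polymatroid $P(f)$ on $n$ elements and a direction $u$, consider the linear program $z(\lambda)=\max\{x(N)\mid x\in P(f),\ x\le\lambda u\}$. The best known algorithms compute $z(\lambda)$ with $O(n^2\log n)$ calls to a value oracle. We give a randomized algorithm which, with high probability on every input, returns the exact value and an optimal dual set. Its expected number of calls is subquadratic for every polymatroid as soon as the direction or the parameter is random. It is $\tilde O(n^{11/6})$ if $u$ is uniform in $[0,1]^n$. It is $\tilde O(n^{4/3})$ if the entries of $u$ have bounded ratios and $\lambda$ is uniform in an interval $[\lambda_0/2,\lambda_0]$. For matroids the two bounds become $\tilde O(n^{3/2})$ and $\tilde O(n)$. The same algorithm minimizes exactly any submodular function with marginal values in $[-1,1]$, perturbed by $\tau|S|$ for one number $\tau$ uniform in $[-\sigma,\sigma]$, $\sigma\le1$, with $\tilde O(n^{5/4}/\sigma)$ expected calls.

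**Key words:** Algorithm, polymatroid, matroid, submodular function, parametric linear programming, average complexity, smoothed analysis.

## 1 Introduction

Let $N=\{1,\dots,n\}$. A *polymatroid function* on $N$ is a non-decreasing submodular function $f$ with $f(\emptyset)=0$. It is given by a value oracle and defines the polytope
$$P(f)=\{x\ge 0\mid x(S)\le f(S)\text{ for all }S\subseteq N\}.$$
For a direction $u>0$ and a number $\lambda>0$, a theorem of Edmonds [7] gives
$$z(\lambda)=\max\{x(N)\mid x\in P(f),\ x\le\lambda u\}=\min_{S\subseteq N}\big(f(S)+\lambda u(N\setminus S)\big).\tag{$P_\lambda$}$$
By *solving* $P_\lambda$ we mean finding $z(\lambda)$ and a set which attains the minimum. In particular this decides whether $\lambda u\in P(f)$.

Fonlupt and Skoda [9] solved $P_\lambda$ with $O(n^7)$ oracle calls and showed that it contains submodular function minimization. They reported that intersecting a half-line with $P(f)$ is much easier for a uniformly random direction, and announced an average complexity of $O(n^5)$. Worst-case algorithms have since passed that bound, but they still make a quadratic number of calls. We prove that a random direction, or just a random parameter, brings the number of calls polynomially below $n^2$.

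Our bounds on the expected number of calls are as follows. In the first column $\lambda$ is fixed. In the second, $u$ is fixed and $\max_i u_i/\min_i u_i=O(1)$.

| Function $f$ | $u$ uniform in $[0,1]^N$ | $\lambda$ uniform in $[\lambda_0/2,\lambda_0]$ |
|---|---|---|
| any polymatroid function | $\tilde O(n^{11/6})$ | $\tilde O(n^{4/3})$ |
| $f(\{i\})=O(\lambda)$ for all $i$ | $\tilde O(n^{7/4})$ | $\tilde O(n^{5/4})$ |
| rank function of a matroid | $\tilde O(n^{3/2})$ | $\tilde O(n)$ |

The notation $\tilde O$ hides powers of $\log n$ only. The answer is correct with probability at least $1-n^{-3}$ on every input; only the cost is averaged. The other operations are polynomial in number, in expectation.

The method is an auction. Every element has a height and a stock. Its stock is filled and emptied at rates given by the greedy algorithm, and the element climbs when the stock runs out. After a time $\tilde O(\varepsilon^{-2})$ the auction produces a set of small value which *entirely contains* any given set that is profitable by a margin $\varepsilon$. This is what permits exact answers. The auction has $\tilde O(n/\varepsilon^2)$ events but only $\tilde O(n/\varepsilon)$ changes of height, and we simulate it with $\tilde O(n/\varepsilon^\alpha)$ calls for some $\alpha\le3/2$. With $\alpha=2$ our analysis would give only $\tilde O(n^2)$ for a random direction.

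Lee, Sidford and Wong [14] minimized an integer submodular function bounded by $M$ with $O(n^2\log nM)$ calls. Jiang [13] obtained $O(n^2\log n)$ calls in exponential time, and Ene and Nguyen [8] obtained this number in strongly polynomial time. Chakrabarty, Lee, Sidford and Wong [5] gave subquadratic approximation algorithms. Axelrod, Liu and Sidford [1] reached additive error $\varepsilon M$ with $\tilde O(n/\varepsilon^2)$ calls, and Quanrud [17] gave fast approximate membership tests for matroids. Our random models belong to smoothed analysis [18]. The plan of refining an approximation until a random gap makes it exact is due to Beier and Vöcking [2]. Elements are also fixed on the basis of approximate solutions in [12] and [20].

Several tools are borrowed. Ascending auctions are classical [3]. The climbing rule is that of rejection-free Monte Carlo methods [16], and the entropy argument of Claim 4 follows Guo, Papanicolaou and Varadhan [11]. Lemma 2 combines Novak's quadrature for monotone functions [15] with rejection sampling from unbiased estimates [4, 6]. Sampling from a difference of greedy vectors by bisection comes from [5].

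Section 2 contains the notation and two lemmas. Section 3 describes and analyzes the Auction Algorithm. Section 4 derives the exact algorithm and its average complexity. Section 5 lists what remains open.

## 2 Preliminaries

**1.** We work with exact real arithmetic and continuous random variables. Throughout, $L=\lceil c_0\log n\rceil$ for a sufficiently large constant $c_0$. We assume that $n$ exceeds a suitable constant, since smaller instances can be enumerated.

For a set function $F$, the *marginals* of $i$ are the numbers $F(i\mid S)=F(S\cup\{i\})-F(S)$ with $i\notin S$. The contraction $F/X$ is the function $S\mapsto F(S\cup X)-F(X)$ on the complement of $X$.

Fix a constant $d\ge2$. We call $F$ *discrete* if every element has at most $d$ distinct marginals. Matroid rank functions are discrete. Restriction, contraction, scaling and the addition of a modular function preserve this property.

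**2.** Let $G$ be submodular on $E$, with $G(\emptyset)=0$. A vector $y\ge0$ orders $E$ by decreasing $y_i$, with ties broken by index. Let $P_i$ be the set of predecessors of $i$. The *greedy vector* is $g_i=G(i\mid P_i)$. If $Z$ is a prefix of the order, submodularity gives
$$g(S\setminus Z)\le G(S\cup Z)-G(Z)\qquad(S\subseteq E).\tag{1}$$
The Lovász extension is $\hat G(y)=\int_0^\infty G(\{i\mid y_i>\theta\})\,d\theta$. As a function of $y_i$ it is piecewise linear with slope $g_i$ (see [10]).

**3.** Let $F$ be submodular on $N$. For $v\in\mathbb R^N$, the function $F-v$ has a smallest minimizer $A(v)$ and a largest minimizer $B(v)$. Both are non-decreasing in $v$ [19]. Set
$$k_F(\delta)=|B(\delta\mathbf 1)\setminus A(-\delta\mathbf 1)|.$$
This is the number of elements whose membership can be changed by a shift of size $\delta$.

For $\varepsilon>0$, a set $S$ is *$\varepsilon$-forced* for $F$ if
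$$F(S\cup X)-F(X)\le-\varepsilon|S\setminus X|\qquad\text{for all }X.$$
In that case $S\setminus X$ is $\varepsilon$-forced for $F/X$, for every $X$.

**Lemma 1.**

(i) *If $S$ minimizes $F-v$ and $S'$ minimizes $F-v'$, then $(v-v')(S\setminus S')\ge0$.*

(ii) *Every minimizer of $F+\varepsilon|\cdot|$ is $\varepsilon$-forced.*

(iii) *If $F(X)\le\min F+e$, then $|A(-\delta\mathbf 1)\setminus X|\le e/\delta$ and $|X\setminus B(\delta\mathbf 1)|\le e/\delta$.*

*Proof.* (i) We have
$$v'(S\setminus S')\le F(S\cup S')-F(S')\le F(S)-F(S\cap S')\le v(S\setminus S').$$

(ii) For such a minimizer $S$, we have $F(S\cup X)-F(X)\le F(S)-F(S\cap X)\le-\varepsilon|S\setminus X|$.

(iii) The first inequality follows from (ii). The second is the first one applied to $S\mapsto F(N\setminus S)$. ∎

**4.** We use the following theorem of Ene and Nguyen [8]: *a submodular function on $k$ elements can be minimized deterministically with $O(k^2\log k)$ oracle calls and polynomially many arithmetic operations.*

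**5.** We will sample Poisson processes whose rate is known only through the oracle.

**Lemma 2.** *Let $h\ge0$ be a monotone step function on an interval, with a known list of possible discontinuities. Assume that $h$, the length of the interval and the length of the list are bounded by a fixed polynomial in $n$. Set $I=\int h$ and consider a Poisson process of rate $h$.*

(i) *Its first point, or the absence of any point, can be sampled with $\tilde O(1)$ expected evaluations of $h$.*

(ii) *Its number of points can be sampled with $\tilde O(1+I^{1/3})$ expected evaluations, with error $n^{O(1)}e^{-L}$ in total variation. If $h$ takes at most $d$ values, $\tilde O(1)$ evaluations suffice.*

*Proof.* Let $\ell$ be the length of the interval. By bisection in the list, cut the interval into one piece where $h\le1/\ell$ and $O(\log n)$ pieces on each of which $c/2\le h\le c$ for some $c$. On each piece we can use thinning: propose points at the rate of the upper bound, and keep each with probability $h$ divided by that bound. The exceptional piece receives at most one proposal on average. Every other proposal is kept with probability at least $1/2$. This proves (i).

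If $h$ takes at most $d$ values, bisection gives $I$ exactly. Otherwise we sample the pieces independently. Consider a piece with $c/2\le h\le c$. Let $A$ be $c$ times its length, and let $I\in[A/2,A]$ now denote the integral over this piece. If $A\le L^4$, we use thinning.

If $A>L^4$, set $r=\lceil LA^{1/3}\rceil$. Cut the piece into $r$ equal parts, and also where $h$ crosses a multiple of $c/r$. This gives at most $2r$ cells. On each cell, the length times the oscillation of $h$ is at most $A/r^2$. One uniform point per cell gives an unbiased estimate $\hat I\in[A/2,A]$ of $I$. By Hoeffding's inequality,
$$\Pr\big(|\hat I-I|>\sqrt A/L\big)\le2e^{-L}.\tag{2}$$

Let $I_0$ be a first estimate, and set $\rho=2\sqrt A/L$. Let $Y$ denote a fresh estimate clipped to $[I_0-\rho,I_0+\rho]$. The *window* is the set of integers within $L\sqrt A$ of $I_0$, and $K_0$ is its smallest member.

Draw $K$ from the Poisson law of mean $I_0+\rho$, and reject it if it lies outside the window. Otherwise make $K-K_0$ independent trials. Each succeeds with probability $Y/(I_0+\rho)$, for its own copy of $Y$. Accept $K$ if all the trials succeed, and repeat until some $K$ is accepted.

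The ratio $Y/(I_0+\rho)$ is at least $1-8/(L\sqrt A)$. By drawing the uniform variable of a trial first, we need to compute $Y$ only with probability $8/(L\sqrt A)$. There are at most $2L\sqrt A$ trials. So a proposal uses $O(1)$ estimates on average and is accepted with probability $\Omega(1)$. The expected cost is $\tilde O(r)$.

Given $I_0$, the accepted $K$ has probability proportional to $(\mathbb EY)^K/K!$ on the window. If $|I_0-I|\le\sqrt A/L$, then (2) gives $|\mathbb EY-I|\le2Ae^{-L}$. The Poisson law of mean $\mathbb EY$ has mass $e^{-\Omega(L^2)}$ outside the window. This proves the error bound. ∎

## 3 The Auction Algorithm

In this section
$$G(S)=p(S)+q(E\setminus S)-q(E),$$
where $p$ and $q$ are polymatroid functions on $E$ with $|E|,\,p(E),\,q(E)\le m\le3n$. We assume that one of them is the cardinality function. The function $G$ is of *type 1* if $q=|\cdot|$, and of *type 2* if $p=|\cdot|$. Contraction preserves these assumptions.

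Let $n^{-2}\le\varepsilon\le1$, and set
$$H=L^2/\varepsilon,\qquad T=8H/\varepsilon.$$

The *auction* is the following Markov process in continuous time. Element $i$ has a height $y_i\in[0,H]$ and a stock $Q_i\in\mathbb Z_{\ge0}$. Initially the heights are independent and uniform in $[0,1]$, and the stocks are zero. Let $Z$ be the set of elements of height $H$. The other elements are *active*. For the order defined by $y$, set
$$a_i=p(i\mid P_i),\qquad b_i=q\big(i\mid E\setminus(P_i\cup\{i\})\big).$$
Then $a-b$ is the greedy vector of $G$, $a(E)=p(E)$ and $b(E)=q(E)$. An active element $i$ has two kinds of events.

* At rate $a_i$ it receives a *delivery*, and $Q_i$ increases by one.
* At rate $b_i$ it receives a *request*. If $Q_i>0$, then $Q_i$ decreases by one. If $Q_i=0$, the element *bids*. To define a bid, regard $a_i$ as a function of $y_i$, with the other heights fixed. Then $y_i$ jumps to the first point of a Poisson process of rate $a_i$ on $[y_i,H]$, or to $H$ if there is no such point.

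> **AUCTION ALGORITHM**
>
> **Input:** $G$, $m$, $\varepsilon$. **Output:** A set $X\subseteq E$.
>
> **step 1.** Set $X:=\emptyset$. Perform steps 2 and 3 $L$ times, then return $X$.
>
> **step 2.** Simulate a new auction for $G/X$ until time $T$. Abandon it, and skip step 3, if it exceeds the budget of calls fixed in the proof of Theorem 1.
>
> **step 3.** Among the prefixes of the final order which contain $Z$, let $Y$ minimize $G/X$. If $(G/X)(Y)\le mL/H$, set $X:=X\cup Y$.

We analyze a single auction, and write $G$ for its function. The first claim shows that forced sets reach the top.

**Claim 1.** *Up to any time, the elements of a set $S$ make at most $|S|+Hp(S)$ bids on average. If $S$ is $\varepsilon$-forced, then $\mathbb E|S\setminus Z|\le|S|/4$ at time $T$.*

*Proof.* At most $|S|$ of these bids end at $H$. The probability that a bid stops below $H$ equals the expected integral of $a_i$ over the heights it crosses. Fix a level $\theta$. When $i\in S$ crosses $\theta$, the elements of $S$ which crossed it earlier belong to $P_i$. So the values of $a_i$ at these crossings sum to at most $p(S)$. Integration over $\theta$ gives the first statement.

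If $S$ is forced, then $G(S)\le0$, and so $p(S)\le|S|$ for both types. The total stock of $S$ is the number of its deliveries, minus the number of its requests, plus the number of its bids. It is non-negative. By (1), deliveries minus requests have rate
$$(a-b)(S\setminus Z)\le G(S\cup Z)-G(Z)\le-\varepsilon|S\setminus Z|.$$
Since $Z$ only grows, at time $T$ we get $\varepsilon T\,\mathbb E|S\setminus Z|\le(H+1)|S|$. ∎

In particular there are at most $2mH$ bids on average.

We next bound the law of the state $(y,Q)$. For one element, take Lebesgue measure on $[0,H)$ times counting measure on the stock, and add an atom of mass $T$ at $(H,0)$. Let $\nu$ be the product of these measures, and set $\pi=e^{-\hat G(y)}\nu$.

The total rate of events is at most $2m$. We may therefore drive the auction by a Poisson clock of rate $2m$. At each *tick*, an event is chosen with probability equal to its rate divided by $2m$, and with the remaining probability nothing happens. Let $K$ be the kernel of one tick.

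Set $s=\lceil4mT\rceil$. By Chebyshev's inequality, there are more than $s$ ticks before time $T$ with probability at most $0.01$. During the first $s$ ticks all stocks are at most $s$. By the choice of $L$,
$$\nu(\text{all stocks are at most }s)\le(H(s+1)+T)^m\le e^{mL/2}.\tag{3}$$

**Claim 2.** *We have $\pi K\le(1+\frac1{2T})\pi$.*

*Proof.* Consider the events of one element $i$, with the other coordinates fixed. Write $a(x)$ and $b(x)$ for its rates at height $x$. Let $\mathcal A$ and $\mathcal B$ be their integrals from $0$. Up to a constant factor, $\pi$ has density $w(x)=e^{\mathcal B(x)-\mathcal A(x)}$, whatever the stock.

The flow out of a state of height $x<H$ is $(a+b)w$. If its stock is positive, the flow into it is $aw$ from deliveries and $bw$ from requests. If its stock is zero, the flow into it is $bw$ from requests, together with the flow from bids:
$$\int_0^x b(t)w(t)\,a(x)e^{\mathcal A(t)-\mathcal A(x)}\,dt=a(x)e^{-\mathcal A(x)}\big(e^{\mathcal B(x)}-1\big)\le a(x)w(x).$$
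So these states gain no mass. In the same way, the flow into the atom is $e^{-\mathcal A(H)}(e^{\mathcal B(H)}-1)\le w(H)$, and $w(H)$ is $1/T$ times the mass of the atom. Summing over the at most $m$ elements and dividing by $2m$ proves the claim. ∎

**Claim 3.** *With probability at least $0.98$, there are at most $s$ ticks before time $T$ and $\hat G(y)\le mL$ at time $T$.*

*Proof.* On $[0,1]^E$ we have $\hat G\le m$, so the initial law is at most $e^m\pi$. Average Claim 2 over a Poisson number of ticks of mean $2mT$. This shows that the law at time $T$ is at most $e^{2m}\pi$. By (3), the states with $\hat G>mL$ and all stocks at most $s$ have probability at most $e^{2m-mL/2}\le0.01$. ∎

Simulation is expensive when stocks are low. The next claim shows that this is rare.

**Claim 4.** *Let $G$ be of type 1, with $\min G\ge-2L^2\varepsilon m$. Let $R_r$ be the expected number of requests, during the first $s$ ticks, which find a stock equal to $r$. Then*
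$$\sum_{r\ge0}\frac{R_r}{r+1}=\tilde O(m/\varepsilon).$$

*Proof.* Let $\mu_j$ be the law after $j$ ticks. Set
$$\pi_j=\Big(1+\frac1{2T}\Big)^j\pi,\qquad h_j=\frac{d\mu_j}{d\pi_j},\qquad D_j=\int\log h_j\,d\mu_j.$$
By Claim 2, $h_j\le e^m$. We also have $\hat G\ge-2L^4m$. So Jensen's inequality and (3) give $D_j\ge-3m-2L^4m-mL/2$ for $j\le s$. Hence $D:=D_0-D_s=\tilde O(m)$.

On pairs of states, define the measures
$$M_j=h_j(x)\,\pi_j(dx)K(x,dx'),\qquad M'_j=h_{j+1}(x')\,\pi_j(dx)K(x,dx').$$
The first has mass $1$. The second has mass at most $1$, because $\pi_jK\le\pi_{j+1}$. The inequality $\log(1/t)\ge2(1-\sqrt t)$ gives
$$D_j-D_{j+1}=\int\log\frac{h_j(x)}{h_{j+1}(x')}\,dM_j\ \ge\ \int\Big(\sqrt{dM_j}-\sqrt{dM'_j}\Big)^2.\tag{4}$$

Let $\mathcal E_r$ be the set of transitions in which one stock falls from $r+1$ to $r$. These sets are disjoint. Let $n_j(r)$ be the expected number of active elements with stock $r$ after $j$ ticks. Since $b_i=1$ and the density of $\pi$ does not depend on the stocks,
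$$R_r=\sum_{j<s}\frac{n_j(r)}{2m},\qquad M_j(\mathcal E_r)=\frac{n_j(r+1)}{2m},\qquad M'_j(\mathcal E_r)\le\frac{n_{j+1}(r)}{2m}.$$
Let $d_r^2$ be the last integral of (4), restricted to $\mathcal E_r$ and summed over $j<s$. Set $c_r=n_s(r)/2m$. Then $\sum d_r^2\le D$ and $\sum c_r\le1$. The triangle inequality in $L^2$ gives
$$\sqrt{R_{r+1}}\le\sqrt{R_r+c_r}+d_r.$$
By the Cauchy–Schwarz inequality, $\sqrt{R_r}\le\sqrt{R_0}+\sqrt r\,(1+\sqrt D)$.

Now $R_0$ counts bids, so $R_0\le2mH$ and $R_r\le4mH+4r(1+D)$. The terms with $r\le H$ therefore contribute $\tilde O(mH)$. The other terms contribute at most $s/H=O(m/\varepsilon)$. ∎

In the next two claims we count the calls made up to time $T$ or tick $s$, whichever comes first. Both simulations use the same observation: *between two bids of $i$, the set $P_i$ only grows. Hence $a_i$ is non-increasing and $b_i$ is non-decreasing.*

**Claim 5.** *Under the assumptions of Claim 4, the heights can be simulated with error at most $0.01$ in total variation and with $\tilde O(m/\varepsilon^{4/3})$ expected calls. If $G$ is discrete, $\tilde O(m/\varepsilon)$ expected calls suffice.*

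*Proof.* Requests have rate $1$ and need no calls. A bid needs $\tilde O(1)$ expected calls by Lemma 2(i).

Deliveries are sampled only when they matter. Suppose that the stock of $i$ is known to be $r-1$ at some moment. Then its next $r-1$ requests cannot cause a bid. At the $r$-th request we make an *inventory*: we sample the number $r'$ of deliveries since that moment. Given the heights in between, which we have recorded, $r'$ is Poisson with mean $I=\int a_i\,dt$. The integrand is monotone, so Lemma 2(ii) applies. The request finds stock $r'$, and the next inventory comes after $\max(r',1)$ further requests.

Call an inventory *doubling* if $r'>2r$. An element has at most $O(\log s)$ consecutive doubling inventories. For any other inventory, each of its $r$ requests finds a stock of at most $3r-1$. So these requests contribute at least $1/3$ to the sum of $1/(1+\text{stock})$ over all requests. By Claim 4, the expected number of inventories is $\tilde O(m/\varepsilon)$. This settles the discrete case.

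In general the means $I$ sum to at most $mT$, and $I^{1/3}\le H^{1/3}+I/H^{2/3}$. So the expected cost is
$$\tilde O\big(H^{1/3}m/\varepsilon+mT/H^{2/3}\big)=\tilde O(m/\varepsilon^{4/3}).$$
Couple the simulation with the auction until their first disagreement. There are polynomially many inventories, so the errors of Lemma 2 sum to at most $0.01$. ∎

**Claim 6.** *If $G$ is of type 2, the auction can be simulated exactly with $\tilde O(m/\varepsilon^{3/2})$ expected calls. If $G$ is discrete, $\tilde O(m/\varepsilon)$ expected calls suffice.*

*Proof.* Here $a_i=1$, so deliveries and bids need no calls. For each active $i$ we store the last computed value $\beta_i$ of $b_i$. We compute it at the start and after each bid of $i$. Thus $\beta_i\le b_i$ at all times.

Split the requests of $i$ into a stream of rate $\beta_i$, which needs no calls, and a *residual* stream of rate $b_i-\beta_i$. The active elements form a suffix of the order, and the sum of the $b_i$ over a suffix is the value of $q$ on that suffix. So one call gives the total residual rate. When a residual request occurs, bisection with $O(\log n)$ calls selects its element with probability proportional to $b_i-\beta_i$. We then reset $\beta_i:=b_i$. The total residual rate changes only at bids and at residual requests, so it remains to count the latter.

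Set $\eta=\sqrt\varepsilon$. The residual requests with $b_i-\beta_i\le\eta(1+b_i)$ have total rate at most $2\eta m$. Each of the others multiplies $1+\beta_i$ by at least $e^\eta$. There are at most $\eta^{-1}\log(1+m)$ of those between two bids of $i$. The expected total is $\tilde O(\eta mT+mH/\eta)=\tilde O(m/\varepsilon^{3/2})$.

Every residual request strictly increases $\beta_i$. So in the discrete case there are at most $d$ of them between two bids of $i$. ∎

**Theorem 1.** *The Auction Algorithm always returns a set $X$ with $G(X)\le\varepsilon m$. If $\min G\ge-L^2\varepsilon m$, then any given $\varepsilon$-forced set is contained in $X$ with probability at least $1-3n2^{-L}$. The number of calls is $\tilde O(m/\varepsilon^{4/3})$ for type 1, $\tilde O(m/\varepsilon^{3/2})$ for type 2, and $\tilde O(m/\varepsilon)$ for either type if $G$ is discrete.*

*Proof.* Take as budget $100$ times the relevant bound of Claim 5 or Claim 6. Each execution of step 3 adds at most $mL/H$ to $G(X)$. So $G(X)\le mL^2/H=\varepsilon m$ throughout.

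If $\min G\ge-L^2\varepsilon m$, it follows that $\min G/X\ge-2L^2\varepsilon m$, and the claims apply to every auction. With probability at least $0.96$, the event of Claim 3 holds, the simulation agrees with the auction, and the budget is respected. The Lovász extension is the integral over $[0,H)$ of the values of the level sets, and all these sets contain $Z$. So in this event step 3 adds $Z$ to $X$.

Let $S$ be $\varepsilon$-forced. By Claim 1, each repetition multiplies $\mathbb E|S\setminus X|$ by at most $1/4+0.04<1/2$. At the end $\mathbb E|S\setminus X|\le m2^{-L}$. ∎

## 4 The Reduction Algorithm

### 4.1 Exact minimization

Let $F$ be submodular on $N$, with all marginals at least $-1$. Set
$$\alpha=\begin{cases}1&\text{if $F$ is discrete},\\ 4/3&\text{if all marginals are also at most $1$},\\ 3/2&\text{in general.}\end{cases}$$
The algorithm is told which case to use. It maintains sets $W\subseteq U$ which enclose a minimizer. For $W\subseteq C\subseteq U$ and $|t|\le1$, define
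$$\begin{aligned}\Phi^+(S)&=F(C\cup S)-F(C)&&(S\subseteq U\setminus C),\\ \Phi^-(S)&=F(C\setminus S)-F(C)&&(S\subseteq C\setminus W),\end{aligned}$$
and $G_t^\pm=\frac12(\Phi^\pm+t|\cdot|)$. Every call of the Auction Algorithm below uses $m=3k$.

> **REDUCTION ALGORITHM**
>
> **Input:** $F$, $\alpha$. **Output:** A minimizer of $F$.
>
> **step 1.** Set $W:=\emptyset$, $U:=N$, $\delta:=1$.
>
> **step 2.** Set $k:=|U\setminus W|$. If $k\le\delta^{-\alpha}$, minimize $F$ between $W$ and $U$ by the algorithm of [8], and stop.
>
> **step 3.** On $U\setminus W$ let $p=\frac12(F/W+|\cdot|)$. Apply the Auction Algorithm to $\min(p,3k)-|\cdot|$ with $\varepsilon=1/8$. With $X$ its output, set $U:=W\cup X$.
>
> **step 4.** Set $C:=W$ and $\Delta:=1$. While $\Delta>\delta/72$, do the following. For both signs and every power of two $t\in(\Delta/32,1]$, apply the Auction Algorithm to $G_t^\pm$ with $\varepsilon=\Delta/(96L)$, obtaining $X_t^\pm$. Replace $C$ by the set of least value among $C$, the sets $C\cup X_t^+$ and the sets $C\setminus X_t^-$. Multiply $\Delta$ by $1-1/(16L)$.
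>
> **step 5.** Apply the Auction Algorithm to $G^\pm_{-2\Delta}$ with $\varepsilon=\Delta$, obtaining $X^\pm$. Set $U:=C\cup X^+$ and $W:=C\setminus X^-$.
>
> **step 6.** If $|U\setminus W|>k/2$, set $\delta:=\delta/2$. Go to step 2.

A *round* is an execution of steps 3 to 6. In a round $\delta^{-\alpha}<k\le n$, so all values of $\varepsilon$ exceed $n^{-2}$. Each round halves $k$ or $\delta$. Hence there are $O(\log n)$ rounds and $\tilde O(1)$ calls of the Auction Algorithm.

**Claim 7.** *Every function passed to the Auction Algorithm has the form required in Section 3. A round uses $\tilde O(k\delta^{-\alpha})$ oracle calls.*

*Proof.* In step 3, $p$ and its truncation $\min(p,3k)$ are polymatroid functions. So the function is of type 1, and the step costs $\tilde O(k)$. Its output satisfies $\min(p(X),3k)\le k+3k/8$, and so $p(X)\le11k/8$. After this step we therefore have
$$0\le(F/W)(Y)+|Y|\le3k\qquad(Y\subseteq U\setminus W).\tag{5}$$

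The function $G_t^++|\cdot|$ is a polymatroid function, and by (5) it is at most $3k$. So $G_t^+$ is of type 1. The function $G^-_t$ is of type 2, with
$$q(Y)=\tfrac12\big((F/W)(Y)+(2-t)|Y|\big)\le3k.$$
If the marginals of $F$ lie in $[-1,1]$, so do those of $G_t^-$, and we treat it as a function of type 1. If $F$ is discrete, so are the $G_t^\pm$. Theorem 1 gives the cost. ∎

Fix a minimizer $S^*$ of $F$. For each call of the Auction Algorithm we will name one forced set, determined before the call. With probability at least $1-n^{-3}$, every output contains the set named for it. In Claims 8 and 9 we assume this, and we assume that $W\subseteq S^*\subseteq U$ at the start of the round.

**Claim 8.** *Step 3 preserves $S^*\subseteq U$. Throughout step 4, $F(C)\le F(S^*)+\Delta k$.*

*Proof.* Let $G$ be the function of step 3. We have $\min G\ge-k$, so Theorem 1 applies. The functions $G+\frac18|\cdot|$ and $\frac12(F/W-\frac34|\cdot|)$ differ only where both are positive, so they have the same minimizers. By Lemma 1(i) and (ii), such a minimizer contains $S^*\setminus W$ and is $\frac18$-forced for $G$. This proves the first statement.

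The second statement holds for $C=W$, because the marginals are at least $-1$. Consider one iteration of step 4. We may assume that $\Delta k/2<F(C)-F(S^*)\le\Delta k$. Then $\min G_t^\pm\ge-\Delta k/2=-16L\varepsilon m$, so Theorem 1 applies. Since
$$F(C\cup S^*)+F(C\cap S^*)\le F(C)+F(S^*),$$
one of the functions $\Phi^\pm$ has minimum less than $-\Delta k/4$. Call it $\Phi$, and call its outputs $X_t$.

Let $S_t$ be the largest minimizer of $\Phi+t|\cdot|$. The minimum value is a piecewise linear function of $t$ with slope $|S_t|$, and it vanishes for large $t$. So
$$-\Phi(S_t)-t|S_t|=\int_t^\infty|S_x|\,dx.\tag{6}$$

Let $\gamma\ge0$ be the decrease of $F(C)$ in this iteration, and set $e=2\varepsilon m=\Delta k/(16L)$. The set $S_{2t}$ is $(t/2)$-forced for the corresponding function $G_t^\pm$, and $t/2\ge\varepsilon$. Theorem 1 gives
$$S_{2t}\subseteq X_t,\qquad t|X_t|\le e-\Phi(X_t)\le e+\gamma.$$
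We bound the integral in (6), taken from $0$, in three parts.

* For each $t$ used, the interval $[2t,4t]$ contributes at most $2t|S_{2t}|\le2(\gamma+e)$.
* The smallest $t$ used is at most $\Delta/16$. For this $t$, the interval $[0,2t]$ contributes at most $\Delta k/8$.
* If $\Phi=\Phi^+$, its marginals are at least $-1$, so $[2,\infty)$ contributes nothing. If $\Phi=\Phi^-$, its marginals are at most $1$, so $\Phi(X_1)\le\Phi(S_2)+|X_1|$. By (6), the interval $[2,\infty)$ then contributes at most $-\Phi(S_2)\le|X_1|+\gamma\le2\gamma+e$.

There are $O(\log n)$ values of $t$. Hence $\Delta k/4<\Delta k/8+L(\gamma+e)$, which gives $\gamma>\Delta k/(16L)$. ∎

**Claim 9.** *After step 5 we have $W\subseteq S^*\subseteq U$ and $|U\setminus W|\le k_F(\delta)+k/4$.*

*Proof.* By submodularity, $F(X\cup S^*)\le F(X)$ and $F(X\cap S^*)\le F(X)$ for all $X$. So $S^*\setminus C$ is $\Delta$-forced for $G^+_{-2\Delta}$, and $C\setminus S^*$ is $\Delta$-forced for $G^-_{-2\Delta}$. Both functions are at least $-3\Delta k/2$. Theorem 1 gives the two inclusions.

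Theorem 1 also gives $\Phi^\pm(X^\pm)\le6\Delta k+2\Delta k$. So $F(U)$ and $F(W)$ are at most $F(S^*)+9\Delta k$. By Lemma 1(iii),
$$|U\setminus W|\le k_F(\delta)+18\Delta k/\delta,$$
and $\Delta\le\delta/72$. ∎

Let $\mathcal D$ be the set of powers of two in $[n^{-1/\alpha},1]$.

**Theorem 2.** *Let $F$ be submodular with all marginals at least $-1$. The Reduction Algorithm always makes $\tilde O(n^2)$ calls. With probability at least $1-n^{-3}$, it returns a minimizer of $F$ and its number of calls is*
$$\tilde O\Big(n+\sum_{\delta\in\mathcal D}\frac{k_F(\delta)}{\delta^{\alpha}}\Big).$$

*Proof.* The first statement follows from Claim 7, and correctness follows from Claims 8 and 9. The rounds with $\delta=1$ cost $\tilde O(n)$.

Suppose that step 6 halves $\delta$. Then $\delta\in\mathcal D$, and Claim 9 gives $k<4k_F(\delta)$. So the rounds at $\delta/2$ cost $\tilde O(k_F(\delta)\delta^{-\alpha})$. If the algorithm stops at $\delta/2$, the final value of $k$ satisfies $k^2\le4k_F(\delta)(\delta/2)^{-\alpha}$. This bounds the cost of the last step. ∎

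**Corollary 1.** *Suppose in addition that $F$ is random, with $\mathbb E\,k_F(\delta)\le D\delta$ for all $\delta\in\mathcal D$. Then the expected number of calls is $\tilde O(n+Dn^{1-1/\alpha})$.*

### 4.2 A random parameter

Solving $P_\lambda$ amounts to minimizing $f-\lambda u$. Suppose that $u\le\mathbf 1$ and $\lambda\le\lambda_0$. We apply the Reduction Algorithm to
$$F=\frac{f-\lambda u}{c\lambda_0},$$
with the following choices.

* For an arbitrary polymatroid function, $c=1$ and $\alpha=3/2$.
* If $f(\{i\})\le c\lambda_0$ for all $i$, where $c\ge1$ is a constant, $\alpha=4/3$.
* If $f$ is discrete, for instance a matroid rank function, $c=1$ and $\alpha=1$.

**Theorem 3.** *Let $u\in[1/\kappa,1]^N$ be fixed and let $\lambda$ be uniform in $[\lambda_0/2,\lambda_0]$. Then $P_\lambda$ is solved, with probability at least $1-n^{-3}$ for every $\lambda$, with $\tilde O(\kappa\,n^{2-1/\alpha})$ expected calls.*

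*Proof.* By Lemma 1(i), each element $i$ has a threshold $\lambda_i$. It belongs to no minimizer of $f-\lambda u$ for $\lambda<\lambda_i$, and to every minimizer for $\lambda>\lambda_i$. Since $\mathbf 1\le\kappa u$, the element $i$ is counted by $k_F(\delta)$ only if $|\lambda-\lambda_i|\le c\kappa\lambda_0\delta$. This has probability at most $4c\kappa\delta$. Apply Corollary 1 with $D=4c\kappa n$. ∎

For matroids and bounded $\kappa$, this is optimal up to logarithmic factors. Take $u=\mathbf 1$, $\lambda_0<1$ and $f(S)=|S\setminus X|$ with $X$ unknown. The only minimizer is $X$, and a call reveals $O(\log n)$ bits. So $\Omega(n/\log n)$ calls are necessary.

### 4.3 A random direction

A small shift of all the coordinates hardly changes a product of smooth laws. The uniform law is not smooth, so the next lemma decomposes it into smooth parts.

**Lemma 3.** *Fix a submodular function, with extreme minimizers $A(v)$ and $B(v)$ as in Section 2. If $u$ is uniform in $[0,1]^N$ and $\delta\ge1/n$, then*
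$$\mathbb E\,|B(u+\delta\mathbf 1)\setminus A(u-\delta\mathbf 1)|=O(\delta\,n^{3/2}\log n).$$

*Proof.* Almost surely $A(u)=B(u)$. By complementing the sets and replacing $u$ by $\mathbf 1-u$, it is enough to bound the expected size of $D_0=B(u+\delta\mathbf 1)\setminus B(u)$.

For $j\ge1$, call $2^{-j}$ and $1-2^{-j}$ *knots of class $j$*. To each knot associate a function $\varphi$ which equals $1$ at the knot, vanishes beyond the two neighbouring knots, and is a quarter period of a sine on each side. The squares of these functions sum to $1$ on $(0,1)$. So $u_i$ can be drawn by choosing a knot with probability $\int\varphi^2$, and then a point with density $\psi^2=\varphi^2/\int\varphi^2$. A knot of class $j$ has probability $O(2^{-j})$ and satisfies $\int(\psi')^2=O(4^j)$.

Condition on the knots. Let $j_i$ be the class of $i$, and let $N_j=\{i\mid j_i\ge j\}$. We have
$$\int(\psi(x)-\psi(x-t))^2\,dx\le t^2\int(\psi')^2,$$
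and squared Hellinger distance is subadditive over products. So, for a fixed vector $v$, the total variation distance between $u$ and $u+v$ is
$$O\Big(\big(\textstyle\sum_i4^{j_i}v_i^2\big)^{1/2}\Big).\tag{7}$$

Set $J=\lceil5\log_2n\rceil$. For $1\le j\le J$, let $v^j$ equal $J\delta$ outside $N_{j+1}$ and $0$ on $N_{j+1}$. Define
$$D_j=B(u+\delta\mathbf 1)\setminus B(u+v^j),\qquad Y_j=|B(u+v^j)\cap N_j|-|B(u)\cap N_j|.$$
Lemma 1(i) gives $\delta|D_j|\ge J\delta|D_j\setminus N_{j+1}|$. Hence
$$|D_j|\le(1-1/J)^{-1}|D_j\cap N_{j+1}|.$$
Each $B(u+v^j)$ contains $B(u)$, so $|D_j\cap N_{j+1}|\le Y_{j+1}+|D_{j+1}|$ for $0\le j<J$. Since $N_1=N$ and $(1-1/J)^{-J}\le4$, we obtain
$$|D_0|\le4\big(Y_1+\dots+Y_J+|N_{J+1}|\big).$$

By (7), the conditional expectation of $Y_j$ is
$$O\Big(J\delta\,|N_j|\,\big(\textstyle\sum_{i:\,j_i\le j}4^{j_i}\big)^{1/2}\Big).$$
Now average over the knots. We have $\mathbb E|N_j|^2=O(n^24^{-j}+n2^{-j})$, and the sum under the root has expectation $O(n2^j)$. By the Cauchy–Schwarz inequality, $\mathbb EY_j=O(J\delta(n^{3/2}2^{-j/2}+n))$. Finally $\mathbb E|N_{J+1}|=O(n^{-4})$. Summing these bounds proves the lemma. ∎

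**Theorem 4.** *Let $f$ be a polymatroid function, let $\lambda>0$ be fixed, and choose $\alpha$ as in Section 4.2 with $\lambda_0=\lambda$. If $u$ is uniform in $[0,1]^N$, then $P_\lambda$ is solved, with probability at least $1-n^{-3}$ for every $u$, with $\tilde O(n^{5/2-1/\alpha})$ expected calls.*

*Proof.* Apply Lemma 3 to $f/\lambda$, with $c\delta$ in place of $\delta$. Then apply Corollary 1 with $D=O(n^{3/2}\log n)$. ∎

Theorems 3 and 4 give the table of Section 1.

### 4.4 Minimization of a perturbed submodular function

**Theorem 5.** *Let $F_0$ be submodular with marginals in $[-1,1]$, and let $0<\sigma\le1$. In both cases below, an exact minimizer is found with probability at least $1-n^{-3}$ for every value of the perturbation.*

(i) *If $\tau$ is uniform in $[-\sigma,\sigma]$, then $F_0(S)+\tau|S|$ is minimized with $\tilde O(n^{5/4}/\sigma)$ expected calls.*

(ii) *If the entries of a given vector $\xi$ are independent centered Gaussian variables of variance $\sigma^2$, then $F_0(S)+\xi(S)$ is minimized with $\tilde O(n^{7/4}/\sigma)$ expected calls.*

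*If the marginals of $F_0$ are only assumed to be at least $-1$, the same holds with exponents $4/3$ and $11/6$.*

*Proof.* (i) Let $F$ be half of the perturbed function. As in Theorem 3, each element has a threshold for $\tau$. It is counted by $k_F(\delta)$ only if $\tau$ is within $2\delta$ of this threshold. Apply Corollary 1 with $D=2n/\sigma$.

(ii) Let $F=(F_0+\xi)/(1+\max_i|\xi_i|)$. The denominator is at most some $c_1=O(\sqrt{\log n})$, except on an event of probability $n^{-2}$. That event contributes at most $1/n\le\delta$ to $\mathbb E\,k_F(\delta)$.

Write $\xi=\xi'+\tau\mathbf 1$ with $\xi'(N)=0$. Then $\tau$ is independent of $\xi'$ and has density at most $\sqrt n/\sigma$. Given $\xi'$, each element has a threshold for $\tau$. Outside the exceptional event, it is counted by $k_F(\delta)$ only if $\tau$ is within $c_1\delta$ of this threshold. Apply Corollary 1 with $D=\tilde O(n^{3/2}/\sigma)$. ∎

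## 5 Conclusion

For every polymatroid, the program $P_\lambda$ can be solved exactly with a subquadratic expected number of oracle calls if the direction is uniformly random. The same holds if the parameter is random and the entries of the direction have bounded ratios. The reason is Theorem 2: the cost depends on the number of elements which are almost indifferent, and a little randomness keeps this number small.

The algorithm returns the value and an optimal set, but no optimal vector $x$. Our bounds also do not cover the exact computation of the breakpoints of $z(\lambda)$, such as the point where the half-line leaves $P(f)$, or the strength. At a breakpoint $k_F(\delta)$ does not tend to zero with $\delta$. It is open whether these numbers can be computed for every polymatroid with subquadratically many calls when the direction is random.

Two questions concern the exponents. The value $\alpha=3/2$ arises only in Claim 6, and a better simulation there would improve the first row of the table. We also know of no superlinear lower bound for a random direction, so $\tilde O(n)$ calls may suffice in that case too.
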